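\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf The exact noise threshold of phase-locked loops with integral action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a phase-locked loop (PLL) with an ideal integrator has a statistical steady state, for a signal of constant amplitude, additive white noise and a constant or random-walk frequency. For passivity-based second-order loops, including the synchronous reference frame (SRF) and arctangent (ATAN) PLL, a steady state exists if and only if an explicit ratio $\beta$ of dissipation to noise exceeds one. For $\beta\le1$ the phase error is uniformly distributed in the long run, although the noise-free loop may be almost globally stable. For $\beta>1$ the frequency error has a power-law tail of exponent $\beta-1$. For the SRF-PLL, the time average of an explicit lock indicator equals $\max\{0,1-1/\beta\}$, and with Kalman gains the threshold lies exactly at a linear-theory phase variance of $1\,\mathrm{rad}^2$. We also find the limit laws of the pull-in time and slipped phase for large initial frequency errors. Finally, for a random-walk frequency, we compute the exact threshold of a class of loops of arbitrary order, built from stable linear filters and smooth nonlinearities. No fixed design in this class is free of a threshold.
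\end{abstract}

\section{Introduction}
Grid-connected converters, like coherent receivers, obtain the angle and frequency of a sinusoid from a phase-locked loop (PLL). Without noise, the standard proportional-integral loop acquires any constant frequency from almost any initial state; see \cite{rantzer,egan} for global results of this kind. Zonetti, Gomis-Bellmunt, Prieto-Araujo and Cheah-Ma\~ne \cite{source} explained this property by passivity and derived generalized synchronous reference frame (SRF) and arctangent (ATAN) loops. An adaptive design for weak grids followed in \cite{weak}. Measurement noise is a main reason for using a loop instead of computing the angle directly, and frequency variations are the main concern in low-inertia grids \cite{rueda}. The robustness result of \cite{source}, however, is local and deterministic. It leaves open whether global synchronization survives persistent random disturbances.

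This question is much older than grid converters. Viterbi \cite{viterbi} found the steady state of the first-order loop, which exists at every noise level. For second-order loops there are approximate stationary densities \cite{viterbi,lindsey}, small-noise analyses of loss of lock \cite{bobrovsky,baker} and studies of bursts of cycle slips \cite{ascheid}. Engineers also speak of a \emph{noise threshold}, reached when the phase variance of the linearized loop is of the order of $1\,\mathrm{rad}^2$. This notion rests on experiment and on quasi-linear approximation \cite{gardner,develet}. To our knowledge, the exact condition under which the nonlinear second-order loop has a steady state has not been determined.

We show that there is a sharp threshold, and that passivity identifies it. For the SRF-PLL with gains $K_P,K_I$, signal amplitude $V$, white measurement noise of intensity $\sigma^2>0$ and a white rate of change of frequency (RoCoF) of intensity $\eta^2\ge0$, a steady state exists if and only if
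\begin{equation}\label{eq:betaSRF}
\beta=\frac{K_PK_IV^2}{K_I^2\sigma^2+\eta^2}>1 .
\end{equation}
No small-noise or small-gain approximation is involved. We prove the corresponding statement for the passivity-based family with additive white noise, including the critical case, and describe both sides of the transition. For $\eta>0$ we extend the criterion to a class of nonlinear loops of arbitrary order. Throughout, the grid is stiff and the frequency error is not clamped.

The mechanism is that a slipping loop feels a restoring force inversely proportional to its frequency error, as observed by Richman \cite{richman}. Such a drift is critical in the sense of Lamperti \cite{lamperti}. One-dimensional diffusions with this drift are well understood, and the exponents and limit laws below are those familiar from Bessel processes and laser cooling \cite{barkai,fournier}. To establish them for the PLL we correct test functions along the fast angle. This method was used for oscillator chains by Hairer \cite{hairer}, who found an analogous transition in a heat-conduction model, and for rotors in \cite{cuneo}. Excluding a steady state by a subsolution goes back to Wonham \cite{wonham}. The truncation argument used here also gives exact tail asymptotics and decides the critical case.

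Section~\ref{sec:setup} states the model and Section~\ref{sec:avg} constructs the test functions. The threshold is proved in Section~\ref{sec:threshold}. Section~\ref{sec:pullin} treats pull-in and cycle slips, Section~\ref{sec:robust} treats leaky integrators and general loops, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation.} We write $\cS:=\R/2\pi\mathbb Z$, $\av{\varphi}$ for the mean of $\varphi$ over $\cS$, and $\mu(f):=\int f\,d\mu$. The class $\cD$ consists of the $C^1$ functions with locally Lipschitz gradient; relations involving their second derivatives hold almost everywhere. Positive constants $c,C$ may change from line to line. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means $cg\le f\le Cg$. Stochastic integrals are in the It\^o sense.

\section{Problem setup}\label{sec:setup}
Let $\theta$ and $\omega=\dot\theta$ be the angle and frequency of the signal. Denote their estimates by $\hat\theta,\hat\omega$ and the errors by
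\[
\delta:=\hat\theta-\theta\in\cS,\qquad w:=\hat\omega-\omega\in\R .
\]
The loops of \cite{source} have the form
\[
\dot{\hat\theta}=\hat\omega-K_P\Phi(y(\delta)),\qquad \dot{\hat\omega}=-K_Iy(\delta),\qquad K_P,K_I>0,
\]
where $\Phi$ preserves signs. The detector is $y=V\sin\delta$ for the SRF-PLL and $y=\delta$, $\delta\in[-\pi,\pi)$, for the ATAN-PLL. The conventional loops have $\Phi=\mathrm{Id}$. Put $p:=K_P\Phi\circ y$ and $g:=K_Iy$. We study the process $X=(\delta,w)$ given by
\begin{equation}\label{eq:sde}
d\delta=(w-p(\delta))\,dt+dM_1,\qquad dw=-g(\delta)\,dt+dM_2,
\end{equation}
where $M$ is a planar Brownian motion with covariance $\Sigma$ per unit time.

\begin{assumption}\label{ass:passive}
The functions $p,g$ have bounded variation on $\cS$, $\av g=0$ and $pg\ge0$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The entries $a:=\Sigma_{11}$ and $s:=\Sigma_{22}$ are positive, and $(p(\delta),g(\delta))$ lies in the range of $\Sigma$ for every $\delta$.
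\end{assumption}

Both assumptions are in force whenever we refer to \eqref{eq:sde}. The first expresses passivity and allows the discontinuous ATAN detector. The second holds for every nonsingular $\Sigma$.

For the SRF-PLL, \eqref{eq:sde} follows from the usual measurement model. Isotropic white noise on the voltage remains so after rotation to the $dq$ frame. The integrated measurement $z$ and the frequency then obey
\begin{equation}\label{eq:meas}
dz=V e(\delta)\,dt+\sigma\,dW,\qquad d\omega=\eta\,dW_0,\qquad e(\delta):=(\cos\delta,\sin\delta),
\end{equation}
with independent standard Brownian motions $W\in\R^2$, $W_0\in\R$. Feeding the second component of $dz$ to the loop gives \eqref{eq:sde} with
\begin{equation}\label{eq:Sigma}
\Sigma=\begin{bmatrix}K_P^2\sigma^2&K_PK_I\sigma^2\\K_PK_I\sigma^2&K_I^2\sigma^2+\eta^2\end{bmatrix}.
\end{equation}
Assumption~\ref{ass:noise} holds for all $\sigma>0$, $\eta\ge0$. The case $\eta=0$ is the classical model of \cite{viterbi}. For the ATAN detector or a nonlinear $\Phi$, the noise in \eqref{eq:sde} enters after the nonlinearity.

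\begin{problem}\label{prob}
Call an invariant probability measure of the error process a \emph{steady state}. Determine when one exists, and describe the long-run errors in either case.
\end{problem}

The generator of \eqref{eq:sde} is
\[
\cL=(w-p)\partial_\delta-g\,\partial_w+\tfrac a2\partial_\delta^2+\Sigma_{12}\partial_\delta\partial_w+\tfrac s2\partial_w^2 .
\]
Let $H$ be a periodic primitive of $g$. Up to scaling and an additive constant, $H+w^2/2$ is the energy function of \cite{source}. If $g$ is Lipschitz,
\begin{equation}\label{eq:energy}
\cL\big(H+\tfrac12w^2\big)=-pg+\tfrac12(ag'+s).
\end{equation}
The dissipation $pg$ stays bounded however large the energy becomes. Its mean over a cycle, divided by the mean power $s/2$ supplied by the noise, is
\begin{equation}\label{eq:beta}
\beta:=\frac{2\av{pg}}{s}=\frac{2K_PK_I\av{y\,\Phi(y)}}{\Sigma_{22}}\ge0 .
\end{equation}

\section{Averaged dissipation}\label{sec:avg}
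We first collect the Markov properties of the model. We use Doob's theorem \cite[Thm.~4.2.1]{dpz}: if the transition probabilities $P_t(X_0,\cdot)$, $t>0$, of a stochastically continuous Markov semigroup are mutually equivalent, then an invariant probability $\mu$, if there is one, is unique, ergodic and equivalent to them, and $P_t(X_0,E)\to\mu(E)$ for every $X_0$ and Borel set $E$.

\begin{proposition}\label{prop:markov}
Equation \eqref{eq:sde} defines a strong Markov process whose transition probabilities are Feller and equivalent to Lebesgue measure. It\^o's formula holds on $\cD$. Moreover, from every initial state:
\begin{enumerate}
\item[(i)] if a steady state $\mu$ exists, the time average of each bounded measurable $f$ tends to $\mu(f)$ almost surely;
\item[(ii)] if none exists, the fraction of time spent in each compact set tends to zero almost surely.
\end{enumerate}
\end{proposition}

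\begin{proof}
Let $Y$ solve \eqref{eq:sde} with $p=g=0$. Since $s>0$, its lift to $\R^2$ is a nondegenerate Gaussian at each $t>0$. By Assumption~\ref{ass:noise} and boundedness of $(p,g)$, Girsanov's theorem gives weak existence and uniqueness, hence the strong Markov property, and
\begin{equation}\label{eq:girsanov}
P_tf(X_0)=\E[f(Y_t)Z_t],\qquad Z_t>0,\quad \E Z_t^2\le e^{Ct}.
\end{equation}
This gives equivalence to Lebesgue measure. The process $Y$ spends no time at the countably many discontinuities of $(p,g)$. So $Z_t$ is continuous in probability with respect to $X_0$, and $P_t$ preserves bounded continuous functions. Since $X$ spends no time in null sets, It\^o's formula extends to $\cD$ by mollification.

Birkhoff's theorem gives (i) for $\mu$-almost every initial state, hence for all, because $P_1(X_0,\cdot)\ll\mu$.

For (ii), let $f\ge0$ be continuous with compact support. The bounded variables $f(X_{t+1})-P_1f(X_t)$ are centered and uncorrelated at lags above one. Their time average therefore tends to zero almost surely, simultaneously for all such $f$ by separability. By the Feller property, every vague limit $\mu$ of the occupation measures satisfies $\mu(P_1f)\le\mu(f)$. The measures $\mu P_1$ and $\mu$ have equal finite mass, so they coincide. If $\mu\ne0$, normalizing $\int_0^1\mu P_t\,dt$ gives a steady state.
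\end{proof}

The next proposition reduces $\cL$, at large frequency errors, to a Bessel operator.

\begin{proposition}\label{prop:avg}
There is a function $\chi(\delta,w)$ of class $\cD$ on $|w|\ge1$, with
\begin{equation}\label{eq:chi}
|\partial_w^j\chi|+|\partial_w^j\partial_\delta\chi|\le C|w|^{-1-j},\qquad j=0,1,2,
\end{equation}
such that, for every smooth $F(w)$, the function $F^\sharp:=F+F'\chi$ satisfies
\begin{equation}\label{eq:avg}
\Big|\cL F^\sharp-\frac s2\Big(F''-\frac\beta wF'\Big)\Big|\le C\Big(\frac{|F'|}{w^2}+\frac{|F''|+|F'''|}{|w|}\Big),\qquad |w|\ge1 .
\end{equation}
The constant does not depend on $F$.
\end{proposition}

\begin{proof}
For bounded $\varphi$ on $\cS$ define
\[
R_w\varphi(\delta):=\frac1w\int_0^\infty e^{-t}\varphi\Big(\delta-\frac{at}{2w}\Big)dt .
\]
Then $R_w\varphi$ is Lipschitz and $(w+\frac a2\partial_\delta)R_w\varphi=\varphi$. In the supremum norm $\|R_w\|\le1/|w|$, and $\partial_wR_w=-R_w^2$. If $\av\varphi=0$, let $T_w\varphi$ be the zero-mean primitive of $R_w\varphi$. Thus
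\begin{equation}\label{eq:cell}
\big(w\partial_\delta+\tfrac a2\partial_\delta^2\big)T_w\varphi=\varphi,\qquad \|\partial_w^jT_w\|+\|\partial_w^jR_w\|\le C_j|w|^{-1-j}.
\end{equation}
Set
\[
m(w):=\av{pR_wg},\qquad \chi:=T_wg+T_w\big(pR_wg-m(w)\big).
\]
This function is in $\cD$ and satisfies \eqref{eq:chi}. By \eqref{eq:cell},
\[
\big((w-p)\partial_\delta+\tfrac a2\partial_\delta^2\big)\chi=g-m-pR_w(pR_wg-m)=g-m+O(w^{-2}).
\]
Adding $\cL F=-gF'+\frac s2F''$ to $\cL(F'\chi)$ gives
\[
\cL F^\sharp=\tfrac s2F''-\big(m+O(w^{-2})\big)F'+\big(-g\partial_w+\Sigma_{12}\partial_\delta\partial_w+\tfrac s2\partial_w^2\big)(F'\chi).
\]
By \eqref{eq:chi}, the last term is bounded by the right side of \eqref{eq:avg}. Finally, bounded variation gives $\|g(\cdot-u)-g\|_{L^1}\le C|u|$. Hence $\|wR_wg-g\|_{L^1}\le C/|w|$, and $m(w)=s\beta/(2w)+O(w^{-2})$.
\end{proof}

Two choices of $F$ will be used repeatedly. For $r>0$, the function $f_r:=(|w|^r)^\sharp$ satisfies
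\begin{equation}\label{eq:power}
f_r\sim|w|^r,\qquad \cL f_r=\tfrac s2r(r-1-\beta)|w|^{r-2}+O(|w|^{r-3}).
\end{equation}
We modify $f_r$ on a compact set so that it is nonnegative and in $\cD$ on the whole cylinder. For $w\ge1$, let $S_\pm(w):=\int_1^wu^\beta(1\pm u^{-1/2})\,du$. Since $F''-\beta F'/w=w^\beta(w^{-\beta}F')'$,
\begin{equation}\label{eq:scale}
S_\pm^\sharp\sim\frac{w^{1+\beta}}{1+\beta},\qquad \cL S_\pm^\sharp=\mp\tfrac s4w^{\beta-3/2}+O(w^{\beta-2}).
\end{equation}
All these estimates are uniform in $\delta$. The reflection $(\delta,w)\mapsto(-\delta,-w)$ preserves the assumptions and $\beta$, so statements for $w>0$ transfer to $w<0$.

\section{The noise threshold}\label{sec:threshold}
The main step is to compute the tail of any steady state, without assuming anything about $\beta$ or about moments.

\begin{proposition}\label{prop:tail}
If \eqref{eq:sde} has a steady state $\mu$, then $\beta>1$, and there are $C_\pm\in(0,\infty)$ such that $\mu(\pm w>x)\sim C_\pm x^{1-\beta}$ as $x\to\infty$.
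\end{proposition}

\begin{proof}
\emph{A global subsolution.} Write $S=S_-$. Choose $R_0>1$ with $\cL S^\sharp>0$ on $w\ge R_0$, and choose $\ell>\max_\delta S^\sharp(\delta,R_0)$. Let $\Theta$ be smooth and convex, with $\Theta=0$ on $(-\infty,\ell]$ and $\Theta'=1$ on $[\ell+1,\infty)$. Define $h:=\Theta(S^\sharp)$ for $w\ge R_0$ and $h:=0$ elsewhere. Then $h\in\cD$, and convexity gives $\cL h\ge0$. For some $R_1>R_0$, $h-S^\sharp$ is constant on $w\ge R_1$. Consequently $\cL h>0$ there, and $\cL h\le Cw^{\beta-3/2}$ on $w\ge1$.

\emph{Truncation.} Let $\varphi\ge0$ be smooth, of integral one, and supported in $[u_1,u_2]\subset(0,\infty)$. For $x>(R_1+1)/u_1$ put
\[
\psi(u):=\int_u^\infty\varphi,\qquad S_x(w):=\int_1^wS'(u)\psi(u/x)\,du,\qquad h_x:=h+(S_x-S)^\sharp,
\]
where the last term is zero for $w\le u_1x$. Thus $h_x=h$ for $w\le u_1x$, and $h_x$ is constant for $w\ge u_2x$. In between, \eqref{eq:avg} gives
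\[
\cL h_x=-\frac{s}{2x}w^\beta\varphi(w/x)+O(w^\beta x^{-3/2}).
\]
The functions $h_x$, $\nabla h_x$ and $\cL h_x$ are bounded, so $\mu(\cL h_x)=0$. Define $\nu(dw):=w^\beta\mu(\cS\times dw)$ on $[1,\infty)$ and $N(x):=\nu([1,x])$. We obtain
\begin{equation}\label{eq:flux}
\frac{s}{2x}\int\varphi(w/x)\,\nu(dw)=\int_{w<u_1x}\cL h\,d\mu+O\big(x^{-3/2}N(u_2x)\big).
\end{equation}

\emph{Bootstrap.} Suppose $N(x)=O(x^\gamma)$ with $\gamma\ge1$. This holds initially with $\gamma=\max\{1,\beta\}$. Summing over dyadic intervals, the right side of \eqref{eq:flux} is $O(1+x^{\gamma-3/2}\log x)$. Taking $\varphi>0$ on $[1,2]$ gives $\nu([x,2x])=O(x+x^{\gamma-1/4})$. So $\gamma$ may be replaced by $\max\{1,\gamma-1/4\}$, and after finitely many steps $N(x)=O(x)$.

It follows that $\cL h$ is $\mu$-integrable and that the error in \eqref{eq:flux} tends to zero. For every $\varphi$ as above,
\[
\frac1x\int\varphi(w/x)\,\nu(dw)\longrightarrow c_+:=\frac2s\,\mu(\cL h).
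\]
Here $c_+>0$ because $\mu$ is equivalent to Lebesgue measure. Therefore $x^{\beta-1}\mu(w/x\in\cdot)$ converges vaguely on $(0,\infty)$ to $c_+u^{-\beta}du$. In particular,
\[
\mu(x<w\le2x)\sim c_+x^{1-\beta}\int_1^2u^{-\beta}du .
\]
These masses are summable along $x=2^j$, which forces $\beta>1$. Summing them along $x,2x,4x,\dots$ gives the tail with $C_+=c_+/(\beta-1)$. Reflection gives the other tail.
\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:passive} and~\ref{ass:noise}, the loop \eqref{eq:sde} has a steady state if and only if $\beta>1$. The following hold from every initial state.
\begin{enumerate}
\item[(i)] If $\beta>1$, the steady state $\mu$ is unique, the law of $X_t$ converges to it, and $\mu(\pm w>x)\sim C_\pm x^{1-\beta}$ with $C_\pm>0$. For $r>0$, the moment $\mu(|w|^r)$ is finite if and only if $\beta>r+1$.
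\item[(ii)] If $\beta\le1$, then for every $R>0$ and bounded measurable $\varphi$, almost surely,
\[
\frac1T\int_0^T\mathbf 1_{\{|w_t|\le R\}}dt\to0,\qquad \frac1T\int_0^T\varphi(\delta_t)\,dt\to\av\varphi .
\]
\item[(iii)] If $g$ is Lipschitz, then almost surely
\[
\frac1T\int_0^T(2pg-ag')(\delta_t)\,dt\to s\min\{1,\beta\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity of $\beta>1$ is Proposition~\ref{prop:tail}. If $\beta>1$, then \eqref{eq:power} gives $\cL f_2\le-c+C\mathbf 1_K$ for a compact set $K$. It\^o's formula, localization and $f_2\ge0$ yield
\[
cT\le f_2(X_0)+C\,\E\int_0^T\mathbf 1_K(X_t)\,dt .
\]
This excludes case (ii) of Proposition~\ref{prop:markov}, so a steady state exists. Doob's theorem and Proposition~\ref{prop:tail} complete (i).

The first limit in (ii) is Proposition~\ref{prop:markov}(ii). For the second, assume $\av\varphi=0$. Let $f$ be $T_w\varphi$ times a smooth cutoff equal to zero on $|w|\le1$ and to one on $|w|\ge2$. By \eqref{eq:cell}, $f$ and $\nabla f$ are bounded and
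\begin{equation}\label{eq:unif}
\cL f=\varphi+O\big(1/(1+|w|)\big).
\end{equation}
The time average of $\cL f$ tends to zero by It\^o's formula and the strong law for martingales. That of the remainder tends to zero by the first limit.

For $\beta\le1$, (iii) follows from (ii) and \eqref{eq:beta}. For $\beta>1$, take $\psi$ smooth, compactly supported and equal to one on $[-1,1]$, and set
\[
f:=\int_0^wu\,\psi(u/x)\,du+\psi(w/x)H(\delta).
\]
The two terms $\pm wg\psi(w/x)$ in $\cL f$ cancel. Hence $\cL f$ is bounded uniformly in $x\ge1$, and it equals \eqref{eq:energy} on $|w|<x$. Letting $x\to\infty$ in $\mu(\cL f)=0$ gives $\mu(2pg-ag')=s$. Now apply Proposition~\ref{prop:markov}(i).
\end{proof}

For the conventional loop this yields a closed formula valid at every noise level.

\begin{corollary}\label{cor:srf}
Consider the SRF-PLL with $\Phi=\mathrm{Id}$ under \eqref{eq:meas}, with $\sigma>0$ and $\eta\ge0$. Then $\beta$ is given by \eqref{eq:betaSRF}, and almost surely
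\begin{equation}\label{eq:order}
\lim_{T\to\infty}\frac1T\int_0^T\Big(\cos2\delta_t+\frac{K_P\sigma^2}{V}\cos\delta_t\Big)dt=\max\Big\{0,\,1-\frac1\beta\Big\}.
\end{equation}
Let $\sigma_\delta^2$ be the stationary phase variance of the linearized loop.
\begin{enumerate}
\item[(i)] If $\eta=0$, then $\beta=(1+4\zeta^2)/(2\sigma_\delta^2)$, where $\zeta:=\frac12K_P\sqrt{V/K_I}$ is the damping ratio.
\item[(ii)] If $\eta>0$ and the loop has the stationary Kalman gains of the linearized model, $K_I=\eta/\sigma$ and $K_P=\sqrt{2K_I/V}$, then $\beta=1/\sigma_\delta^2$. A steady state exists if and only if $\sigma_\delta^2<1$, and its mean-square frequency error is finite if and only if $\sigma_\delta^2<1/3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $2pg=s\beta(1-\cos2\delta)$ and $ag'=s\beta(K_P\sigma^2/V)\cos\delta$, so \eqref{eq:order} is Theorem~\ref{thm:main}(iii). For the linearized loop, stationarity gives $2K_IV\,\E[\delta w]=s$ and $2K_PV\sigma_\delta^2=2\E[\delta w]+a$. Thus
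\[
2\sigma_\delta^2=K_P\sigma^2/V+1/\beta .
\]
The term $K_P\sigma^2/V$ equals $4\zeta^2/\beta$ in case (i) and $1/\beta$ in case (ii).
\end{proof}

\begin{remark}
Without noise all positive gains synchronize, and a larger $K_I$ enlarges the estimated region of attraction in \cite{source}. With noise, the admissible $K_I$ form the bounded interval on which $\sigma^2K_I^2-K_PV^2K_I+\eta^2<0$. This interval is nonempty exactly when $K_PV^2>2\sigma\eta$.
\end{remark}

\begin{remark}
For the conventional ATAN-PLL with covariance \eqref{eq:Sigma}, $\av{y^2}=\pi^2/3$ gives
\[
\beta=\frac{2\pi^2}{3}\,\frac{K_PK_I}{K_I^2\sigma^2+\eta^2}.
\]
This is $2\pi^2/3$ times the value for the SRF-PLL with $V=1$, although the two linearizations coincide. The comparison assumes equal noise at the detector outputs. More generally, for fixed $\Sigma$, the nonlinear gain $\Phi$ of \cite{source} affects the threshold only through $\av{y\Phi(y)}$.
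\end{remark}

\section{Pull-in time and cycle slips}\label{sec:pullin}
We next describe recovery from a large frequency error. Fix a level $R$, start \eqref{eq:sde} at $w_0=x\ge2R$, and define
\[
\tau:=\inf\{t:w_t\le R\},\qquad J_k:=\int_0^\tau w_t^k\,dt,\qquad \alpha_k:=\frac{1+\beta}{k+2},\qquad k=0,1 .
\]
Thus $J_0=\tau$ is the pull-in time and $J_1$ is the phase slipped through the frequency error. The unwrapped change of $\delta$ differs from $J_1$ by at most $\|p\|_\infty\tau+|M_1(\tau)|$, which is negligible on the scale $x^3$ below.

\begin{theorem}\label{thm:pullin}
Under Assumptions~\ref{ass:passive} and~\ref{ass:noise}, let $R$ be sufficiently large and $k\in\{0,1\}$.
\begin{enumerate}
\item[(i)] For each fixed $x\ge2R$ and $\delta_0$, we have $\Prob(J_k>t)\asymp t^{-\alpha_k}$ as $t\to\infty$.
\item[(ii)] As $x\to\infty$, uniformly in $\delta_0$, the ratio $J_k/x^{k+2}$ converges in law to $2/(s(k+2)^2G)$, where $G$ has the Gamma law with shape $\alpha_k$ and unit scale.
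\item[(iii)] The mean $\E J_k$ is finite if and only if $\beta>k+1$. In that case
\[
\E J_k\sim\frac{2x^{k+2}}{s(k+2)(\beta-k-1)}\qquad(x\to\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:power} and \eqref{eq:scale}, for large $R$ we have on $w\ge R$
\[
\cL f_{1/2}\le-cw^{-3/2},\qquad \cL S_+^\sharp\le0\le\cL S_-^\sharp,\qquad 0.9\le(1+\beta)S_\pm^\sharp/w^{1+\beta}\le1.1 .
\]
The first inequality gives, for every $w_0\ge R$,
\begin{equation}\label{eq:occ}
\E\int_0^\tau w_t^{-3/2}dt\le Cw_0^{1/2}.
\end{equation}
In particular $w$ leaves each interval $(R,v)$ almost surely. Put $w^*:=\sup_{t<\tau}w_t$. Stopping $S_\pm^\sharp$ at this exit, and using $R^{1+\beta}\le x^{1+\beta}/2$, gives
\begin{equation}\label{eq:hit}
\Prob(w^*\ge v)\asymp(x/v)^{1+\beta},\qquad v\ge x\ge2R .
\end{equation}

\emph{Upper tail.} Let $v_j:=2^jx$. Let $I_j$ be the part of $J_k$ accumulated in $[v_j,2v_j)$ for $j\ge1$, and in $(R,2x)$ for $j=0$. By \eqref{eq:occ} and the strong Markov property, this functional has mean at most $Cv_j^{k+2}$ from every starting point. Iterating Markov's inequality, and using \eqref{eq:hit} for the first entrance, gives
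\[
\Prob(I_j>u)\le C2^{-j(1+\beta)}\exp\big(-cu/v_j^{k+2}\big).
\]
If $J_k>v_n^{k+2}$ and $w^*<v_n$, then $I_j>2^{j-n}v_n^{k+2}$ for some $j<n$. Hence
\[
\Prob(J_k>v_n^{k+2})\le C2^{-n(1+\beta)}\Big(1+\sum_{i\ge1}2^{i(1+\beta)}e^{-c2^i}\Big).
\]
Thus, uniformly in $x\ge2R$ and $\delta_0$,
\begin{equation}\label{eq:upper}
\Prob(J_k>tx^{k+2})\le Ct^{-\alpha_k},\qquad t>0 .
\end{equation}

\emph{Limit law.} Integration by parts shows that $\Psi(u):=\E e^{-u/G}$ solves $u\Psi''+(1-\alpha_k)\Psi'=\Psi$ for $u>0$. Fix $\lambda>0$ and put $U(v):=\Psi\big(2\lambda v^{k+2}/(s(k+2)^2)\big)$. Then $0<U\le1$, $U(0+)=1$ and
\[
\tfrac s2\big(U''-\beta U'/v\big)=\lambda v^kU .
\]
Take $F(w):=U(w/x)$. Fix $\epsilon\in(0,1)$, let $\epsilon x\ge2R$, and let $\tau'$ be the exit time of $(\epsilon x,x/\epsilon)$. On this interval, with constants depending on $\epsilon$ and $\lambda$, Proposition~\ref{prop:avg} gives
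\[
F^\sharp=F+O(x^{-2}),\qquad \cL F^\sharp-\lambda x^{-k-2}w^kF^\sharp=O(x^{-3}).
\]
Also $\E\tau'=O(x^2)$ by \eqref{eq:occ}. It\^o's formula now yields
\[
U(1)=\E\Big[\exp\Big(-\lambda x^{-k-2}\int_0^{\tau'}w_t^k\,dt\Big)U(w_{\tau'}/x)\Big]+O(1/x).
\]
By \eqref{eq:hit}, the exit is at $\epsilon x$ with probability at least $1-C\epsilon$. By \eqref{eq:upper}, the rest of $J_k$ is then $(\epsilon x)^{k+2}$ times a uniformly tight variable. Letting $x\to\infty$ and then $\epsilon\to0$ gives $\E\exp(-\lambda J_k/x^{k+2})\to U(1)$, uniformly in $\delta_0$. This proves (ii).

\emph{Lower tail and mean.} By (ii), from any sufficiently high level $v$ we have $J_k>cv^{k+2}$ with probability at least $1/2$. Together with \eqref{eq:hit} and the strong Markov property, this gives the lower bound in (i). So $\E J_k<\infty$ exactly when $\alpha_k>1$. In that case \eqref{eq:upper} gives uniform integrability, and (iii) follows from $\E[1/G]=1/(\alpha_k-1)$.
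\end{proof}

\begin{remark}
For the SRF-PLL above threshold,
\[
\E\tau\sim\frac{x^2}{K_PK_IV^2-K_I^2\sigma^2-\eta^2}.
\]
Setting $\sigma=\eta=0$ recovers the classical pull-in formula \cite{gardner}. For $\beta\le1$ the frequency error still returns almost surely, but the mean return time is infinite. The slipped phase $J_1$ has finite mean exactly when $\beta>2$, and finite variance exactly when $\beta>5$.
\end{remark}

\section{Robustness to changes of the loop}\label{sec:robust}
We first let the integrator leak. Suppose that $\hat\omega$ and $\omega$ both relax to the nominal frequency at a rate $\varepsilon>0$, so that $-\varepsilon w\,dt$ is added to $dw$ in \eqref{eq:sde}. This includes the lead-lag loop tracking the constant nominal frequency. A steady state then always exists, and the threshold appears in its limit.

\begin{proposition}\label{prop:leak}
For $\varepsilon>0$ the leaky loop has a unique steady state $\mu_\varepsilon$. Let $\varepsilon\to0$. If $\beta>1$, then $\mu_\varepsilon\to\mu$ weakly. If $\beta\le1$, then $\mu_\varepsilon(|w|\le R)\to0$ for every $R$, and the law of $\delta$ under $\mu_\varepsilon$ tends to the uniform law.
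\end{proposition}

\begin{proof}
The generator is $\cL_\varepsilon=\cL-\varepsilon w\partial_w$. Proposition~\ref{prop:markov} holds with the leak included in $Y$. Since $\cL_\varepsilon w^2\to-\infty$ as $|w|\to\infty$, existence and uniqueness follow as in Theorem~\ref{thm:main}. For bounded continuous $f$, \eqref{eq:girsanov} is jointly continuous in $X_0$ and $\varepsilon\ge0$. As in Proposition~\ref{prop:markov}(ii), every vague limit of $\mu_\varepsilon$ is therefore a finite invariant measure of \eqref{eq:sde}.

If $\beta\le1$, this limit is zero. The function in \eqref{eq:unif} has $w\partial_wf$ bounded, so $\mu_\varepsilon(\cL_\varepsilon f)=0$ gives $\mu_\varepsilon(\varphi)\to0$ whenever $\av\varphi=0$.

If $\beta>1$, take $2<r<1+\beta$. By \eqref{eq:chi}, $w\partial_wf_r\ge0$ for large $|w|$. Hence $\cL_\varepsilon f_r\le C-c|w|^{r-2}$ uniformly in $\varepsilon\le1$, and time averaging gives $\mu_\varepsilon(|w|^{r-2})\le C/c$. The family is tight, and its only possible limit is $\mu$.
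\end{proof}

We now ask whether a more elaborate loop can avoid the threshold. Pass the measurement \eqref{eq:meas}, with $\sigma>0$, through a bank of linear filters with state $\xi\in\R^n$, and let the estimates depend nonlinearly on $\xi$:
\begin{equation}\label{eq:general}
\begin{aligned}
d\xi&=A\xi\,dt+B\,dz,\qquad B=[B_d\ \ B_q],\\
d\hat\theta&=(\hat\omega+c_\theta(\xi))\,dt+b_\theta(\xi)^\top dz,\\
d\hat\omega&=c_\omega(\xi)\,dt+b_\omega(\xi)^\top dz .
\end{aligned}
\end{equation}
This form accommodates higher-order loop filters, smooth detectors acting on filtered voltages, gain scheduling and frequency discriminators. Let $\cG$ be the generator of $\xi$ when $V=0$, and let $\E_0$ denote expectation under its stationary Gaussian law. Call a smooth function of $(\delta,\xi)$ \emph{tempered} if it and all its derivatives grow at most polynomially in $\xi$.

\begin{assumption}\label{ass:general}
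The matrix $A$ is Hurwitz and $\eta>0$. The functions $c_\theta,c_\omega,b_\theta,b_\omega$ are tempered, $b_\omega$ and $\nabla c_\omega$ are bounded, and $\E_0c_\omega=0$.
\end{assumption}

The last condition says that the frequency estimate does not drift on pure noise. If $\varphi(\xi)$ is tempered and $\E_0\varphi=0$, then $\int_0^\infty e^{t\cG}\varphi\,dt$ is a tempered solution of $\cG u=-\varphi$. This follows from the Gaussian formula for $e^{t\cG}$ and the decay of $e^{tA}$. Let $u$ be this solution for $\varphi=c_\omega$, whose gradient is bounded, and define
\begin{equation}\label{eq:betagen}
b=(b_d,b_q):=b_\omega+B^\top\nabla u,\qquad
\beta:=V^2\,\frac{\E_0\big[b_\theta^\top b+B_q^\top\nabla b_d-B_d^\top\nabla b_q\big]}{\eta^2+\sigma^2\E_0|b|^2}.
\end{equation}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:general}, the process $(\delta,\hat\omega-\omega,\xi)$ has a steady state if and only if the number $\beta$ in \eqref{eq:betagen} exceeds one. In particular, each fixed loop of this class has no steady state when $V$ is sufficiently small.
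\end{theorem}

\begin{proof}
We write $\rho$ for a bound of the form $C(1+|\xi|)^C$, which may change from line to line. The state $\xi$ is a stable Gaussian process plus a bounded term. All its moments are therefore bounded in time, and finite under any steady state. The system has smooth coefficients and does not explode, so it is Feller.

Redefine $w:=\hat\omega-\omega+u(\xi)$. This change of coordinates gives
\[
dw=b^\top dz-\eta\,dW_0,\qquad d\delta=(w+c_\theta-u)\,dt+b_\theta^\top dz .
\]
Let $\cL$ now denote the generator of $(\delta,w,\xi)$. Put $v(\xi):=\eta^2+\sigma^2|b|^2$ and $s:=\E_0v$. On functions of $(\delta,\xi)$ we have $\cL=w\partial_\delta+\cM$, where
\[
\cM=\cM_0+V\big(b_\theta^\top e\,\partial_\delta+(Be)^\top\nabla_\xi\big).
\]
The coefficients of $\cM_0$ depend only on $\xi$, and $\cM_0=\cG$ on functions of $\xi$.

\emph{Averaging.} Let $H:=-V(b_d\sin\delta-b_q\cos\delta)$, so that $\partial_\delta H=-Vb^\top e$. Since $\av{\cM_0H}=0$, formula \eqref{eq:betagen} gives $\E_0\av{\cM H}=-s\beta/2$. Suppose $|F^{(j)}|\le C|w|^{2-j}$ for $1\le j\le4$ and $|w|\ge1$. Then
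\begin{equation}\label{eq:first}
\cL\Big(F+\frac{F'}wH\Big)=\frac v2F''+\frac{F'}w\cM H+O(\rho/|w|).
\end{equation}
For tempered $\varphi$, put $\bar\varphi:=\E_0\av\varphi$. Solve $\cG\varphi_0=\bar\varphi-\av\varphi$ for $\varphi_0(\xi)$, and then $\partial_\delta\varphi_1=\bar\varphi-\varphi-\cM\varphi_0$, whose right side has zero mean in $\delta$. Both solutions can be taken tempered, and
\[
(w\partial_\delta+\cM)(\varphi_0+\varphi_1/w)=\bar\varphi-\varphi+O(\rho/|w|).
\]
To the function in \eqref{eq:first}, add $F''$ times this corrector for $\varphi=v/2$, and $F'/w$ times the corrector for $\varphi=\cM H$. The result $F^\sharp$ satisfies
\begin{equation}\label{eq:avggen}
|F^\sharp-F|+|\nabla(F^\sharp-F)|\le\rho,\qquad \cL F^\sharp=\frac s2\Big(F''-\frac\beta wF'\Big)+O(\rho/|w|).
\end{equation}

\emph{Existence for $\beta>1$.} Let $f$ be $(w^2)^\sharp$, cut off near $w=0$. Then $f\ge-\rho$ and $\cL f\le s(1-\beta)+\rho/(1+|w|)$. It\^o's formula and the moment bounds give
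\[
\liminf_{T\to\infty}\frac1T\int_0^T\E\frac{\rho(\xi_t)}{1+|w_t|}\,dt>0 .
\]
By the Cauchy--Schwarz inequality and tightness of $\xi$, the time-averaged laws have a nonzero vague limit. The Feller argument of Proposition~\ref{prop:markov}(ii) turns it into a steady state.

\emph{Nonexistence for $\beta\le1$.} Take $F'=w-w^{1/2}$ on $w\ge1$. Then $F''-\beta F'/w\ge\frac12w^{-1/2}$. Let $A^\top\Pi+\Pi A=-I$ and $Q:=(1+\xi^\top\Pi\xi)^N$, with $N$ so large that the bounds $\rho$ in \eqref{eq:avggen} are $o(Q)$. We have $\cL Q\le C-cQ$. Since $b$ is bounded, also $\cL(Q/w)\le(C-cQ)/w$ for large $w$. Thus, for a large constant $K$ and then a large $R$,
\[
f:=F^\sharp-KQ/w\quad\text{satisfies}\quad \cL f\ge\tfrac s4w^{-1/2}-C/w>0\quad\text{on }w\ge R .
\]
On $R\le w\le R+1$, $f$ is bounded above by some $\ell$. With $\Theta$ as in Proposition~\ref{prop:tail}, set $h:=\Theta(f)$ on $w\ge R$ and $h:=0$ elsewhere. Then $h$ is smooth, $h\ge0$, $\cL h\ge0$, and $\cL h>0$ on $E:=\{w>R,\ f>\ell+1\}$.

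On $w\ge R$ we have $w^2\le Ch+\rho$ and $|\nabla f|\le w+\rho$. Hence the quadratic variation rate $\Gamma:=\cL(h^2)-2h\cL h$ satisfies $\Gamma\le(1+h)\rho$. Also $\cL h\le\rho$, because $\cL f\le\rho$ and $h$ is bounded where $\Theta''(f)\ne0$. If $\mu$ is a steady state, testing it with the bounded function $xh/(x+h)$, $x\ge1$, gives
\[
\mu\Big(\frac{x^2\,\cL h}{(x+h)^2}\Big)=\mu\Big(\frac{x^2\,\Gamma}{(x+h)^3}\Big)\le\mu\Big(\rho\,\frac{1+h}{x+h}\Big).
\]
The right side tends to zero as $x\to\infty$, by dominated convergence. So $\mu(\cL h)=0$ and $\mu(E)=0$.

On the other hand, since $\eta>0$, adding a constant drift $D$ to $w$ over a unit time interval gives an equivalent law, by Girsanov's theorem. Under these laws $\xi_1$ and $w_1-D$ are tight uniformly in $D$. Taking $D$ large shows that $E$ has positive probability at time one from every initial state. Thus $\mu(E)>0$, a contradiction.
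\end{proof}

\begin{corollary}\label{cor:filter}
Let $\sigma,\eta>0$. An SRF-PLL with loop filter $K_P+K_I/\lambda+F_0(\lambda)$, where $\lambda$ is the Laplace variable and $F_0$ is rational, stable and strictly proper, has a steady state if and only if \eqref{eq:betaSRF} holds, whatever $F_0$ is.
\end{corollary}

\begin{proof}
Realize $F_0$ by $\xi$ and a linear $c_\theta$, and take $c_\omega=0$, $b_\theta=(0,-K_P)$, $b_\omega=(0,-K_I)$.
\end{proof}

\begin{remark}
The criterion concerns an infinite horizon and unbounded frequency errors, so it depends on the high-frequency behavior of the loop. In Corollary~\ref{cor:filter}, a strictly proper filter has $K_P=0$ and admits no steady state at any signal level. This does not prevent a very long first period of lock when the noise is weak. Frequency limiters and band-limited noise are outside the model.
\end{remark}

\section{Conclusions}\label{sec:concl}
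A passivity-based PLL dissipates energy at a bounded rate. Under additive white noise and with an ideal integrator, it has a steady state exactly when its mean dissipation over a slipped cycle exceeds the power supplied by the noise. The same ratio fixes the tail exponents of the frequency error, the pull-in time and the slipped phase. For the SRF-PLL with Kalman gains, the traditional figure of $1\,\mathrm{rad}^2$ is exact. For a random-walk frequency, filtering and nonlinear redesign within Assumption~\ref{ass:general} can move the threshold but cannot remove it. The full stationary density of the second-order loop, and the stochastic behavior of a loop that disturbs its own input through a weak grid, are not determined here.

\end{document}
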